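# Unused Nodes in Overlapping and Robust Edge-Colored Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering of an edge-colored hypergraph leaves a node *unused* if the node lies in no satisfied edge. This quantity has served to evaluate algorithms designed for a different objective. We ask how well the number of used nodes can be maximized directly, and answer the question for the locally overlapping, globally overlapping, and robust models at every rank $r$. On graphs, the optimal approximation factor is $e/(e-1)$ in all three models. For $r\ge3$ it is polynomial in the number $k$ of colors, and we determine the exponent. The factor is $(k/b)^{(r-2)/(r-1)}$ with a local budget $b$, and $k^{(r-2)/(r-1)}$ with a global budget. Improving either exponent is NP-hard. Node deletions lead to larger exponents, namely $2/3,\ 6/7,\ 12/13,\ 26/27,\ 57/58,\dots$ for $r=3,4,5,6,7,\dots$. These are optimal under the Small-Set Expansion Hypothesis.

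## 1 Introduction

Edge-Colored Clustering (ECC) groups the nodes of a hypergraph whose edges carry categories, or colors. An edge is satisfied when all of its nodes receive its color. Crane, Lavallee, Sullivan, and Veldt [8] introduced three extensions with a budget $b$. Each node may receive $b$ colors (Local), the nodes may share $b$ extra colors (Global), or $b$ nodes may receive every color (Robust).

Their algorithms minimize unsatisfied edges, but their experiments also judge clusters by the number of *unused* nodes. In a hypergraph of recipes, for example, an ingredient is unused if no recipe containing it can be prepared within that recipe's cuisine cluster. They note that their algorithms do not optimize this measure.

The two objectives can disagree sharply. Take a red clique on $2t+2$ nodes and attach $t$ blue pendant edges to each of them. With one color per node, minimizing unsatisfied edges colors the clique red and uses only $O(\sqrt{|V|})$ nodes. Coloring everything blue uses every node.

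**Optimizing used nodes.** We study the problems Local-Use, Global-Use, and Robust-Use, which maximize the number of used nodes under the three budgets. We take the maximization form because it is already NP-hard to decide whether all nodes can be used. Giving every node the same color is a $k$-approximation, for the best choice of that color. How much better can one do?

**Approximations.** Section 4 gives an $e/(e-1)$-approximation for all three problems on graphs. For fixed rank $r\ge3$ it gives LP-rounding algorithms with the following exponents. The integers $M_q\ge 2^{q-1}$ are defined in Section 2.

| Problem | Factor | $r=3$ | $4$ | $5$ | $6$ | $7$ |
|---|---|---|---|---|---|---|
| Local-Use | $O\big(r\,(k/b)^{1-1/(r-1)}\big)$ | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 |
| Global-Use | $O\big(r\,k^{1-1/(r-1)}\big)$ | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 |
| Robust-Use | $O_r\big(k^{1-1/M_{r-1}}\big)$ | 2/3 | 6/7 | 12/13 | 26/27 | 57/58 |

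**Hardness.** Section 5 shows that the constant for graphs and all of these exponents are optimal. The lower bound for the last row assumes the Small-Set Expansion Hypothesis (SSEH) [16]. The others are NP-hardness results. The Global and Robust models receive the same single-criteria guarantees in [8, 13], but this objective separates them at every rank above two.

## 2 Preliminaries

Let $H=(V,E,\ell)$ be a hypergraph with edge colors $\ell:E\to[k]$, where $k\ge2$ and all edges have size at most $r$. We write $q=r-1$ throughout. A *graph* has only edges of size two. Parallel edges are allowed, although only Theorem 5.1 needs them.

A coloring $\lambda:V\to2^{[k]}$ is feasible under the following conditions.

- **Local:** $|\lambda(v)|\le b$ for all $v$, where $1\le b\le k$.
- **Global:** $\sum_v\max\{|\lambda(v)|-1,0\}\le b$.
- **Robust:** at most $b$ *deleted* nodes have $\lambda(v)=[k]$, and all others have $|\lambda(v)|\le1$.

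Empty color sets are harmless, since they can be filled arbitrarily. An edge $e$ is *satisfied* if $\ell(e)\in\lambda(v)$ for all $v\in e$, and a node is *used* if it lies in a satisfied edge. Let OPT be the largest number of nodes used by a feasible coloring.

An $\alpha$-approximation runs in polynomial time and uses at least $\mathrm{OPT}/\alpha$ nodes in expectation. A bicriteria $(\alpha,\beta)$-approximation for Local-Use may assign $\beta b$ colors per node, where $\beta\ge 1$.

Given positive integers $g_1,\dots,g_T$, put $A_0=0$, $\mu_0=s_0=1$, and
$$A_t=s_{t-1}+(g_t-1)\mu_{t-1},\qquad \mu_t=s_{t-1}+(g_t-1)A_t,\qquad s_t=s_{t-1}+g_tA_t. \tag{1}$$
These integers satisfy
$$A_t\le\mu_t\le s_t\le A_{t+1},\qquad s_t=1+\sum_{i\le t}g_iA_i. \tag{2}$$
Define $M_q$ as the largest $\mu_T$ over all sequences with $g_1+\dots+g_T\le q$. By (2), some sequence with sum exactly $q$ attains the maximum. The values $M_2,\dots,M_6$ are $3,7,13,27,58$, attained by $(2),(3),(4),(3,2),(3,3)$.

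## 3 Related work

ECC is due to Angel et al. [3] for graphs and to Amburg et al. [2] for hypergraphs. The latter already count unused ingredients in a case study. For minimizing unsatisfied edges, Veldt [20] gave optimal LP roundings. Lee, Shin, and An [13] obtained factor $b+1$ for the Local model and $2(b+1)$ for the other two by combinatorial algorithms. Other variants maximize satisfied edges or balance mistakes across colors [9], or charge for deletions [18]. We know of no earlier guarantee for used nodes. On graphs, our problem is a colored relative of covering nodes by disjoint stars [12].

Several of our tools are borrowed. Our LP adapts the MinRep relaxation of Charikar, Hajiaghayi, and Karloff [7], who also round with inflated probabilities. Lemma 4.2 rests on a known fact about independent sets in digraphs (see [19]), and Lemma 4.3 is the standard weighted second moment method.

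Our reductions start from theorems of Feige [10], Minzer and Zheng [14], and Raghavendra, Steurer, and Tulsiani [17]. Lemma 5.5 follows the known connection between small-set expansion and hypercontractivity [5]. Its role resembles that of Ghoshal and Lee's hardness theorem for densest subhypergraphs [11], but we need to control several density scales at once.

## 4 Approximation Algorithms

Call a node $v$ *supported* by $\lambda$ if some edge $e\ni v$ has $\ell(e)\in\lambda(u)$ for all $u\in e\setminus\{v\}$. Our algorithms first support many nodes and then recolor some of them. In every model, replacing a color set by a singleton preserves feasibility.

### 4.1 Graphs

**Theorem 4.1.** *On graphs, all three problems have an $e/(e-1)$-approximation.*

*Proof.* An optimal half-integral solution to the vertex cover LP partitions the nodes into $V_0,V_{1/2},V_1$. This partition has three standard properties [15]:

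- all neighbors of $V_0$ lie in $V_1$;
- there is a matching of $V_1$ into $V_0$;
- $V_{1/2}$ is spanned by disjoint edges and odd cycles.

Let $F$ be the largest number of nodes of $V_0$ supported by a feasible coloring of $V_1$. Then $\mathrm{OPT}\le|V_{1/2}|+|V_1|+F$.

Computing $F$ is a maximum coverage problem under a partition matroid. In the Local model we choose at most $b$ pairs $(u,c)$ for each $u\in V_1$. In the other models we choose one pair for each $u$, together with $b$ items from a separate block. That block contains a second copy of every pair (Global) or one deletion per node (Robust). We can therefore support $(1-1/e)F$ nodes of $V_0$ [1, 6]. Attach each of them to a supporting neighbor and give it the color of that edge.

While some $u\in V_1$ has nothing attached, attach its matching partner to $u$, detaching the partner from any other node. Reset both nodes to the color of their matching edge. The partner never moves again, so this process ends. It never reduces the number of attached nodes, and afterwards all of $V_1$ is used.

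Finally, a matching inside $V_{1/2}$ uses at least $2/3>1-1/e$ of that set. ∎

### 4.2 Linear Programming Algorithms

From now on $r\ge3$. We begin with two lemmas common to all models.

**Lemma 4.2.** *Given a feasible coloring that supports a set $W$, we can efficiently find a feasible coloring that uses at least $|W|/2$ nodes.*

*Proof.* Fix a supporting edge $e_v$ for each $v\in W$. Form a digraph on $W$ with an arc from $v$ to every other node of $e_v\cap W$. Repeatedly choose a node whose out-degree in the remaining digraph is at least its in-degree, and remove it together with all of its neighbors.

The chosen nodes form an independent set $I$, and at least half of the nodes removed with $v$ lie in $e_v$. Recolor each $v\in I$ with $\ell(e_v)$. By independence, every $e_v$ with $v\in I$ is now satisfied. ∎

For a set $C$ of independent coins, let $p(C)$ be the probability that all of them succeed.

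**Lemma 4.3.** *Let $C_\sigma$ be sets of coins with $p(C_\sigma)>0$ and weights $x_\sigma>0$. Say that $\sigma$ fires if all coins in $C_\sigma$ succeed. Let $G_\sigma$ be an event that implies that $\sigma$ fires and has probability at least $p(C_\sigma)/2$. If*
$$\sum_{\sigma'}\frac{x_{\sigma'}}{p(C_\sigma\cap C_{\sigma'})}\le K\quad\text{for every }\sigma,$$
*then some $G_\sigma$ occurs with probability at least $\sum_\sigma x_\sigma/(4K)$.*

*Proof.* Put $Z=\sum x_\sigma$ and $X=\sum x_\sigma\mathbf 1[G_\sigma]/p(C_\sigma)$. Then $\mathbb EX\ge Z/2$. Since $\Pr[G_\sigma\cap G_{\sigma'}]\le p(C_\sigma\cup C_{\sigma'})$, we also have $\mathbb EX^2\le KZ$. Apply $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

A *resource* is a pair $(u,c)$, which represents giving color $c$ to $u$. A *witness* $\sigma$ for $v$ is an edge $e\ni v$ together with the resource set $R_\sigma=\{(u,\ell(e)):u\in e\setminus\{v\}\}$. In the Robust model there are also deletion resources $(u,*)$. Replacing any of the pairs $(u,\ell(e))$ by $(u,*)$ then gives another witness. In all cases $|R_\sigma|\le q$.

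Let $\mathcal W_v$ be the set of witnesses for $v$. Our relaxation is
$$\begin{aligned}\max\quad&\textstyle\sum_v\sum_{\sigma\in\mathcal W_v}x_\sigma\\ \text{s.t.}\quad&\textstyle\sum_{\sigma\in\mathcal W_v}x_\sigma\le1&&\text{for all }v,\\ &\textstyle\sum_{\sigma\in\mathcal W_v:\,a\in R_\sigma}x_\sigma\le y_a&&\text{for all }v\text{ and all resources }a,\\ &x_\sigma,\,y_a\in[0,1].\end{aligned}\tag{3}$$
With $Y_u=\sum_{c\in[k]} y_{u,c}$, we add the budget constraints of the model:

- **Local:** $Y_u\le b$ for all $u$.
- **Global:** $\sum_u\max\{Y_u-1,0\}\le b$.
- **Robust:** $Y_u\le1$ for all $u$, and $\sum_uy_{u,*}\le b$.

Choosing one witness for each used node of an optimal coloring shows that the LP value is at least OPT. Fix an optimal solution and discard the witnesses with $x_\sigma=0$.

*Local-Use LP algorithm.* Flip a coin of probability $\theta$ for each color and a coin of probability $y_a^{1/q}$ for each resource $a$. Node $u$ is *offered* color $c$ if the coins of $c$ and $(u,c)$ both succeed. The set $C_\sigma$ consists of the coins of $R_\sigma$ and the coin of the color of $\sigma$.

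For a set $J$ of at most $q$ resources, the AM–GM inequality gives
$$\prod_{a\in J}y_a^{-1/q}\le1+\frac1q\sum_{a\in J}\frac1{y_a}.$$
Hence, for every $\sigma\in\mathcal W_v$,
$$\sum_{\sigma'\in\mathcal W_v}\frac{x_{\sigma'}}{p(C_\sigma\cap C_{\sigma'})}\le\frac1\theta\Bigg(1+\frac1q\sum_{a\in R_\sigma}\frac1{y_a}\sum_{\sigma'\in\mathcal W_v:\,a\in R_{\sigma'}}x_{\sigma'}\Bigg)\le\frac2\theta.\tag{4}$$

**Theorem 4.4.** *Let $\rho=(k/b)^{1-1/q}$, and let $\beta\ge1$ be such that $\beta b$ is an integer. Local-Use has a bicriteria $\big(16\max\{1,2q\rho/\beta\},\,\beta\big)$-approximation.*

*Proof.* Set $\theta=\min\{1,\beta/(2q\rho)\}$. A node accepts all of its offers if it has at most $\beta b$ of them, and otherwise accepts none. By concavity, $\sum_cy_{u,c}^{1/q}\le k(b/k)^{1/q}=b\rho$.

Suppose a witness $\sigma$ for $v$ fires, and let $e$ be its edge. Offers of colors other than $\ell(e)$ are independent of this event. By Markov's inequality, a given node has at least $\beta b$ such offers with probability at most $\theta\rho/\beta\le1/(2q)$. So with conditional probability at least $1/2$, every node of $e\setminus\{v\}$ accepts its offers and $v$ is supported.

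Apply Lemma 4.3 with (4) at each node. The expected number of supported nodes is at least $\theta/8$ times the LP value. Lemma 4.2 loses another factor of two. ∎

Taking $\beta=1$ gives a $32q\rho$-approximation that respects the budget.

*Global-Use LP algorithm.* With a shared budget, a single color may exhaust the budget by itself. There are few such colors, and we treat them separately.

**Theorem 4.5.** *Global-Use has an $O(rk^{1-1/q})$-approximation.*

*Proof.* Put $\rho=k^{1-1/q}$ and use the same coins with $\theta=1/(16q\rho)$. Call a resource $(u,c)$ *paid* if $Y_u>3^q$ and $y_{u,c}>1/k$, and *free* otherwise.

At each node, the coin probabilities of the free resources sum to at most $3\rho$. This follows from concavity if $Y_u\le3^q$, and from $k\cdot k^{-1/q}=\rho$ otherwise.

A paid resource has $y_a^{1/q}\le\rho y_a$, and its node has $Y_u\le2(Y_u-1)$. So the probabilities of all paid resources sum to at most $2\rho b$. If a paid resource exists, then $b>3^q-1\ge2q$.

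Call a color *large* if its paid resources have total probability greater than $b/16$. There are at most $32\rho$ large colors. The LP weight of the witnesses of color $c$ is at most the number of nodes incident to $c$, and coloring everything $c$ uses all of these nodes. The best monochromatic coloring therefore recovers a $1/(32\rho)$ fraction of the weight of the large colors.

For the remaining weight, let each node accept its free offer if it has exactly one. Accept all paid offers if there are at most $b$ in total. This coloring is feasible. Condition on the firing of a witness $\sigma$ for $v$ whose edge $e$ has a color that is not large.

- Some node of $e\setminus\{v\}$ has a free offer of another color with probability at most $3q\rho\theta=3/16$.
- The expected number of paid offers outside $R_\sigma$ is at most $b/16+2\rho b\theta\le b/8$. This number exceeds $b/2$ with probability at most $1/4$.

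If neither event occurs, there are at most $b$ paid offers and $v$ is supported. Lemmas 4.3 and 4.2 now recover a $\theta/16$ fraction of the remaining weight. The better of the two colorings is a $(256q+32)\rho$-approximation. ∎

The experiments of [8] compare local budget $b$ with global budget $(b-1)|V|$. For $b\ge2$ the latter problem has a simple $q$-approximation. Starting from empty color sets, repeatedly satisfy an edge that contains an unused node, at a cost of at most $q$ extra colors. By Theorem 5.3, Local-Use has no guarantee independent of $k$ for any fixed $b$.

*Robust-Use LP algorithm.* A fractional deletion can be rounded to a deletion, or it can be imitated with the node's free color. The next lemma finds a good threshold between these options for each witness.

**Lemma 4.6.** *For any reals $0\le z_1\le\dots\le z_n$ with $n\le q$, there is an integer $\mu\in[1,M_q]$ such that*
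$$\sum_{j\le i}\min\{z_j,\mu\}-z_i\le\mu-1\quad\text{for all }i.\tag{5}$$

*Proof.* We construct a sequence $g_1,g_2,\dots$ and follow recurrence (1). With $i_t=g_1+\dots+g_t\le n$, we maintain
$$\sum_{j\le i_t}z_j\le s_t-1,\qquad\sum_{j<i_t}z_j\le\mu_t-1.$$
Both hold for $t=0$. If $\mu_t$ satisfies (5), we stop.

Otherwise (5) fails at some index $i$. Its left side is at most $\sum_{j<i}z_j$, so the second invariant gives $i>i_t$. Put $g_{t+1}=i-i_t$. The failure implies
$$z_i<(s_t-1)+g_{t+1}\mu_t-(\mu_t-1)=A_{t+1}.$$
All $g_{t+1}$ new terms are thus at most $A_{t+1}$, which preserves both invariants. Since $i_t$ increases, the process stops, and then $\mu_t\le M_q$. ∎

**Theorem 4.7.** *For fixed $r$, Robust-Use has an $O_r(k^{1-1/M_q})$-approximation.*

*Proof.* If $b<2q$, enumerate the deleted set and fix the variables $y_{u,*}$ to its indicator before solving (3).

Put $M=M_q$, $h=k^{1/M}$, and $\kappa=1/(12q)$. List the values $y_a$ on a witness as $h^{-z_1},h^{-z_2},\dots$ with $z_1\le z_2\le\cdots$. Assign the witness a *type* $\mu\in[M]$ by Lemma 4.6. Keep only the type with the most LP weight, which is at least $\mathrm{OPT}/M$, and put $m=h^\mu\le k$.

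Each color gets a coin of probability $\theta=m/k$. The resources get coins as follows.

- The coin of $(u,c)$ has probability $\kappa\max\{y_{u,c},1/m\}$.
- If $y_{u,*}\ge1/m$, then $(u,*)$ has one coin, of probability $\kappa y_{u,*}$. Its success *requests* the deletion of $u$.
- Otherwise $(u,*)$ has a separate *substitute* coin of probability $\kappa/m$ for each color. A witness uses the substitute for its own color.

Node $u$ is offered $c$ if the coin of $c$ succeeds, together with either the coin of $(u,c)$ or the corresponding substitute. Grant all deletion requests if there are at most $b$. Every undeleted node that is offered exactly one color accepts it.

Condition on the firing of a witness $\sigma$ for $v$, with edge $e$. A given node is offered another color with probability at most $\theta\kappa(1+2k/m)\le3\kappa$. Summed over $e\setminus\{v\}$, this is at most $1/4$. If $b<2q$, the requests never exceed $b$. If $b\ge2q$, they exceed $b$ only when more than $b/2$ come from outside $\sigma$, which has probability at most $2\kappa<1/4$. Thus $v$ is supported with conditional probability at least $1/2$.

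It remains to bound $K$ in Lemma 4.3. Group the witnesses $\sigma'\in\mathcal W_v$ by the set $J\subseteq R_\sigma$ of resources whose coins they share with $\sigma$. By (3), a group has weight at most $\min_{a\in J}y_a$, read as $1$ when $J$ is empty. Applying (5) at the largest index in $J$ gives
$$\frac{\min_{a\in J}y_a}{\prod_{a\in J}\max\{y_a,1/m\}}\le h^{\mu-1},$$
and this also holds for empty $J$. We may therefore take
$$K=\theta^{-1}(1+1/\kappa)^q\,h^{\mu-1}=(1+12q)^q\,k^{1-1/M}.$$
Lemmas 4.3 and 4.2 give an $8MK$-approximation. ∎

## 5 Hardness of Approximation

Our reductions have two kinds of nodes, *clients* and *servers*, and each edge contains exactly one client. By replicating all clients and their edges polynomially many times, we make the number of servers a vanishing fraction of the number of clients. It then suffices to bound the fraction of used clients from below in yes-instances, and the fraction of supported clients from above in no-instances. Each NP-hardness result also excludes randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

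### 5.1 Graphs

Feige [10] showed that, for every $\varepsilon>0$, it is NP-hard to distinguish set systems in which some $K$ sets cover all elements from those in which any $K$ sets cover at most a $1-1/e+\varepsilon$ fraction.

**Theorem 5.1.** *On graphs, it is NP-hard to achieve any constant factor below $e/(e-1)$ for Local-Use with any fixed $b$, for Global-Use, or for Robust-Use.*

*Proof.* Create $\lceil K/b\rceil$ servers, one client per element, and one color per set. For each set $S$ and each $x\in S$, join $x$ to every server by an edge of color $S$. A cover by $K$ sets lets us use every client.

Conversely, the servers hold at most $K+b$ colors. Any $K+b$ sets cover at most $1+b/K$ times as many elements as the best $K$ among them. We may assume $K\ge b/\varepsilon$, since smaller $K$ can be handled by enumeration. So in a no-instance at most a $(1+\varepsilon)(1-1/e+\varepsilon)$ fraction of the clients is supported.

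The other two models with $b=0$ coincide with the Local model with $b=1$. ∎

For $b=1$ and $K$ copies of each client, all nodes can be used exactly when $K$ sets cover all elements. Hence the number of *unused* nodes cannot be approximated within any factor unless P = NP.

### 5.2 Local-Use and Global-Use

A $q$-CSP consists of variables over an alphabet of size $R$ and constraints that each involve $q$ distinct variables. Its *value* is the largest fraction of constraints that one assignment satisfies.

**Theorem 5.2** (Minzer and Zheng [14, Theorem 1.4]). *For $q\ge2$, $\delta>0$, and sufficiently large $R$, it is NP-hard to distinguish $q$-CSPs of value at least $1-\delta$ from those of value at most $R^{-(1-\delta)(q-1)}$.*

**Theorem 5.3.** *Fix $r\ge3$ and $\varepsilon\in(0,1)$. For all sufficiently large $R$, all $b\ge1$, and $k=bR$, it is NP-hard to $(\alpha,\beta)$-approximate Local-Use when $\alpha\beta\le(k/b)^{1-1/q-\varepsilon}$. In particular, for large $k$ it is NP-hard to approximate Global-Use within $k^{1-1/q-\varepsilon}$, even with budget zero.*

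*Proof.* Take a CSP from Theorem 5.2 with $\delta=\varepsilon/2$ and alphabet $\mathbb Z_R$. Let $\eta=R^{-(1-\delta)(q-1)}$. The colors are the pairs $(z,j)\in\mathbb Z_R\times[b]$. Create a server $(i,a)$ for each variable $i$ and value $a$, and a client $(C,c)$ for each constraint $C$ and color $c$.

Suppose $C$ has variables $i_1,\dots,i_q$ and $c=(z,j)$. For every tuple $(a_1,\dots,a_q)$ accepted by $C$, add the edge
$$\{(C,c),\,(i_1,a_1+z),\dots,(i_q,a_q+z)\}$$
with color $c$.

First, suppose an assignment $f$ satisfies at least half of the constraints. Give server $(i,a)$ the $b$ colors $(a-f(i),j)$, and give each client its own color. This uses at least half of the clients.

Now suppose the value is at most $\eta$, and let $\lambda$ assign at most $\beta b$ colors per node. For $c=(z,j)$, define the list $L_c(i)=\{a:c\in\lambda(i,a+z)\}$. Then $\sum_c|L_c(i)|\le\beta k$ for every $i$. Put $L=\eta^{-1/q}/2$, and call $(C,c)$ *crowded* if $|L_c(i)|>L$ for some variable $i$ of $C$. At most a $q\beta/L$ fraction of the clients is crowded.

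Let $\phi$ be the fraction of clients that are supported but not crowded. For each such client $(C,c)$, fix an accepted tuple whose entries lie in the lists $L_c(i)$.

We decode all colors into a single assignment. Activate each color independently with probability $\theta=L/(\beta k)\le1$. Let $N_i$ count the pairs $(c,a)$ with $c$ active and $a\in L_c(i)$. Each variable $i$ independently picks one of its pairs uniformly at random and takes the value $a$. If it has no pair, its value is arbitrary.

Consider a client $(C,c)$ counted by $\phi$. Conditioned on $c$ being active, each variable $i$ of $C$ has $N_i\ge1$ and $\mathbb EN_i\le L+\theta\beta k=2L$. The function $\prod_i N_i^{-1}$ is convex. By Jensen's inequality, with probability at least $\theta(2L)^{-q}=\theta\eta$, all variables of $C$ pick the color $c$ and the fixed tuple.

For a fixed $C$, these events are disjoint for different colors. The expected fraction of satisfied constraints is therefore at least $\phi k\theta\eta$. It is also at most $\eta$, so $\phi\le\beta/L$. The fraction of supported clients is thus at most
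$$(q+1)\beta/L=2r\beta\eta^{1/q}\le2r\beta R^{-(1-1/q)+\varepsilon/2}.$$
For large $R$ this is below $1/(4\alpha)$, so an $(\alpha,\beta)$-approximation distinguishes the two cases. The claim for Global-Use is the case $b=\beta=1$. ∎

Together, Theorems 4.4 and 5.3 determine the whole bicriteria trade-off for Local-Use, up to $\varepsilon$ in the exponent.

### 5.3 Robust-Use

For a regular graph on a vertex set $X$, let $P$ be the random walk operator and let $\nu(S)=|S|/|X|$. Inner products and expectations use the uniform measure. We use SSEH only through the following result.

**Theorem 5.4** (Raghavendra, Steurer, and Tulsiani [17]). *Assume SSEH. There is a constant $\xi\in(0,1/2]$ such that, for every integer $R\ge2$ and every $\gamma>0$, it is NP-hard to distinguish the following cases for a regular graph.*

- *Yes: $X$ has a partition into $R$ equal parts, each part $S$ satisfying $\langle\mathbf 1_S,P\mathbf 1_S\rangle\ge\nu(S)/2$.*
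- *No: every $S\subseteq X$ satisfies $\langle\mathbf 1_S,P\mathbf 1_S\rangle\le\nu(S)^{1+2\xi}+\gamma$.*

This is the main theorem of [17], in the form for regular graphs stated in [4]. We have fixed its noise parameter and applied the standard bound $\Gamma_\varrho(x)\le x^{2/(1+\varrho)}$ on Gaussian noise stability.

Fix $\delta\in(0,1/(2q)]$ and an even integer $d\ge1/(\delta\xi)$. A *star* $x=(x^1,\dots,x^q)$ consists of the endpoints of $q$ independent $d$-step walks from one uniformly random vertex. In a no-instance, these endpoints hit small sets not much more often than independent vertices would.

**Lemma 5.5.** *Let $\omega\in(0,1)$ and $\Lambda=2+4\ln(1/\omega)$, and consider a no-instance with $\gamma\le\omega^{1+1/\delta}$. Let $x_1,\dots,x_T$ be independent stars. For any functions $f_j:X^T\to[0,1]$ and numbers $p_j\ge\max\{\mathbb Ef_j,\omega\}$,*
$$\mathbb E\prod_{j=1}^qf_j(x_1^j,\dots,x_T^j)\le\big(2^{q+1}\Lambda^{dq}\big)^T\prod_{j=1}^qp_j^{(1-\delta)^T}.$$

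*Proof.* For sets $S,S'$, the quantity $\langle\mathbf 1_{S'},P\mathbf 1_S\rangle-\gamma$ is at most $\min\{\nu(S),\nu(S')\}$. Applying the hypothesis to $S\cup S'$ shows that it is also at most $4\max\{\nu(S),\nu(S')\}^{1+2\xi}$.

Let $a\in[\delta,1-\delta]$, and take a weighted geometric mean of these two bounds. Give the second bound weight $1-a$ if $\nu(S)\le\nu(S')$, and weight $a/(1+2\xi)$ otherwise. In both cases,
$$\langle\mathbf 1_{S'},P\mathbf 1_S\rangle\le4\,\nu(S)^a\,\nu(S')^{1-a+\delta\xi}+\gamma.\tag{6}$$

Call $f:X\to[0,1]$ *$(K,a)$-bounded* if $\tau\,\nu(\{f\ge\tau\})^a\le K$ for all $\tau\in(0,1]$. We claim that if $f$ is $(K,a)$-bounded with $K\ge\omega$, then $Pf$ is $(\Lambda K,a')$-bounded, where $a'=\max\{\delta,a-\delta\xi\}$.

To see this, let $S'=\{Pf\ge\tau\}$ and $s=\nu(S')$. If $s^{a'}\le K$, there is nothing to prove. Otherwise $K<1$ and $s\ge\omega^{1/\delta}$, so $\gamma\le Ks$. Split the following integral at $K$, and use (6) on its upper part:
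$$\tau s\le\int_0^1\langle\mathbf 1_{S'},P\mathbf 1_{\{f\ge t\}}\rangle\,dt\le Ks+\int_K^1\frac{4K}t\,s^{1-a'}\,dt+\gamma\le\Lambda Ks^{1-a'}.$$
This proves the claim.

If $p\ge\max\{\mathbb Ef,\omega\}$, then $f$ is $(p^{1-\delta},1-\delta)$-bounded by Markov's inequality. Applying the claim $d$ times shows that $P^df$ is $(K,\delta)$-bounded with $K=\Lambda^dp^{1-\delta}$. Thus $\nu(\{P^df\ge\tau\})\le\min\{1,(K/\tau)^{2q}\}$, and integration gives $\mathbb E(P^df)^q\le2K^q$. For a single star, Hölder's inequality now yields
$$\mathbb E\prod_jf_j(x^j)=\mathbb E\prod_jP^df_j\le2\Lambda^{dq}\prod_jp_j^{1-\delta}.\tag{7}$$

For $T$ stars, condition on the first $T-1$ and apply (7) to the last. This replaces $f_j$ by $\max\{\bar f_j,\omega\}^{1-\delta}$, where $\bar f_j$ is the average of $f_j$ over its last coordinate. The new function takes values in $[0,1]$ and, by concavity, has mean at most $2p_j^{1-\delta}$. Induction on $T$ finishes the proof. ∎

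**Theorem 5.6.** *Assume SSEH. For every $r\ge3$, every $\varepsilon\in(0,1)$, and all sufficiently large $k$, it is NP-hard to approximate Robust-Use within $k^{1-1/M_q-\varepsilon}$.*

*Proof.* Write $M=M_q$, and fix $g_1,\dots,g_T$ with sum $q$ and $\mu_T=M$. Assign each $j\in[q]$ a *level* $t(j)$, with exactly $g_t$ indices at level $t$. Since colors may be left unused, it suffices to treat $k=h^M$ for large integers $h$. Put $\delta=\varepsilon/(2q^2)$ and $\omega=1/k$. Take a graph from Theorem 5.4 with $R=k$ and $\gamma=\omega^{1+1/\delta}$.

For each $j\in[q]$, with $t=t(j)$, create a separate set of servers
$$V_j=X^t\times[n_j],\qquad n_j=|X|^{T-t}h^{A_t}.$$
Set the deletion budget to $b=q|X|^T$, and put $L_t=h^{A_t-A_{t-1}}$. A client is specified by the following independent, uniformly random data:

- a color $c$;
- an index $\iota_j\in[n_j]$ for each $j$;
- for each level $t$, a list of $L_t$ stars, given by their starting vertices and walks.

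Create one client for each outcome. There are polynomially many outcomes, since $h$, $d$, and $q$ are constants. For every choice $(x_1,\dots,x_T)$ of one star from each list, add an edge of color $c$ containing the client and the $q$ servers
$$(x_1^j,\dots,x_{t(j)}^j,\iota_j)\in V_j,\qquad j\in[q].$$

First, consider a yes-instance. By (2), $L_t$ divides $k$, so some union $S_t$ of parts has $\nu(S_t)=1/L_t$. Delete every server of $V_j$ whose first $t(j)$ coordinates lie in $S_1\times\dots\times S_{t(j)}$. This deletes $|X|^T$ servers for each $j$, so it meets the budget.

We have $\langle\mathbf 1_{S_t},P\mathbf 1_{S_t}\rangle\ge\nu(S_t)/2$. Since $d$ is even, Jensen's inequality in an eigenbasis of $P$ gives $\langle\mathbf 1_{S_t},P^d\mathbf 1_{S_t}\rangle\ge2^{-d}\nu(S_t)$. A second application, over starting vertices in $S_t$, shows that a star lies in $S_t^q$ with probability at least $2^{-dq}/L_t$. List $t$ therefore contains such a star with probability at least $2^{-dq-1}$. Giving each client its own color uses at least a $2^{-(dq+1)T}$ fraction of the clients. This fraction does not depend on $h$.

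Now consider a no-instance and any feasible coloring. Let $w_c$ be the average, over $j\in[q]$, of the fraction of $V_j$ that is undeleted and has color $c$. Then $\sum_cw_c\le1$. Fix $c$, and define $\mu\in[0,M]$ by $h^{-\mu}=\max\{w_c,1/k\}$. We claim that the supported fraction of the clients of color $c$ is at most
$$k^{\varepsilon/2+o(1)}\,h^{1-\mu},\tag{8}$$
where $o(1)\to0$ as $h\to\infty$, uniformly in the instance and the coloring.

The claim is trivial if $\mu\le1$. Otherwise choose $t$ with $\mu_{t-1}\le\mu\le\mu_t$, and put $\Sigma=\sum_{i\le t}g_i\min\{A_i,\mu\}$. By (2), $A_i\le\mu$ for all $i<t$. Hence
$$\Sigma-A_t=s_{t-1}-1+g_t\min\{A_t,\mu\}-A_t.$$
By (1), the right side equals $g_t\mu-(g_t-1)\mu_{t-1}-1$ if $\mu\le A_t$, and $\mu_t-1$ otherwise. In both cases,
$$\Sigma-A_t\ge\mu-1.\tag{9}$$

For $t(j)\le t$, let $f_j(u_1,\dots,u_T)$ be the fraction of indices $\iota$ for which the server $(u_1,\dots,u_{t(j)},\iota)\in V_j$ is deleted or colored $c$. Then
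$$\mathbb Ef_j\le qh^{-A_{t(j)}}+qw_c\le p_j:=2q\,h^{-\min\{A_{t(j)},\mu\}}.$$
For the remaining $j$, put $f_j=p_j=1$.

If a client is supported, then for some choice of stars from its first $t$ lists, all corresponding servers of levels at most $t$ hold color $c$. There are $h^{A_t}$ such choices. By Lemma 5.5 and a union bound, the supported fraction is at most
$$k^{o(1)}\,h^{A_t-(1-\delta)^T\Sigma}.$$
Since $(1-\delta)^T\ge1-q\delta$ and $\Sigma\le qM$, inequality (9) gives (8).

Finally, the average of $h^{-\mu}$ over all colors is at most $2/k$. So at most a $k^{-(1-1/M)+\varepsilon/2+o(1)}$ fraction of all clients is supported, compared with a constant fraction used in a yes-instance. ∎

## 6 Conclusion

Maximizing used nodes behaves very differently from minimizing unsatisfied edges. The latter has an $r$-approximation in all three models [8], while the former requires a factor polynomial in the number of colors as soon as $r=3$. We have determined the exponent for every model and rank, with the Robust lower bound conditional on SSEH.

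Several questions remain. Can Theorem 5.6 be proved assuming only P ≠ NP? Can semidefinite programming improve our factors by logarithmic terms? We have not evaluated the algorithms empirically. Solving (3) on the datasets of [8] would give an upper bound on how many of their unused nodes a different clustering could recover.
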